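# One Rectifier Suffices: Universality and Undecidability under the Canonical Parametrization of Continuous-Time Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparsity pattern imposed on the state matrix of a recurrent neural network (RNN) restricts its dynamics. For continuous-time ReLU networks, the modal pattern is known to yield only trajectories of linear time-invariant (LTI) systems, while the canonical pattern yields some that are not. We show that the canonical pattern is universal. With only one rectifier ever switching, a canonical network of finite order can iterate any ReLU map of a cube for all time, with geometrically decaying errors. One fixed canonical network with rational weights simulates a universal machine, and it is undecidable whether its output ever changes sign. Combining the same mechanism with an analysis of all initial states, we prove that Lyapunov stability of $\dot x=Ax+b\max\{0,cx\}$ is undecidable. Undecidability in continuous time thus begins with two linear regions, joined continuously along a hyperplane.

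## 1. Introduction

For linear RNNs, a parametrization affects the loss landscape far more than the model class. Hardt, Ma and Recht [13] analyze gradient descent in the controller canonical form, and Li et al. [15] analyze a modal form. Datar et al. [11] compare the two and observe that, with ReLU activations, the model classes themselves differ. A modal network generates only LTI trajectories, whereas a canonical network of order two generates an output that is not twice differentiable. This leaves two questions. How rich is the canonical structure? And can the algebraic tests of the linear theory survive the addition of one rectifier?

Systems with many nonlinear elements are known to compute. This holds for saturated networks [19], narrow iterated ReLU networks [7], and continuous-time systems with many regions or nonlinearities [2, 8]. Stability questions are undecidable for saturated systems [5], Skorokhod problems [12] and signed ReLU Hawkes processes [3]. The last work uses continuous-time ReLU networks with many switching units. For two regions, Blondel and Tsitsiklis [6] proved NP-hardness of stability in discrete time. In continuous time, planar systems have an algebraic stability criterion [9], and two stable linear pieces can be joined continuously into an unstable system in dimension three [10]. We know of no earlier universality or undecidability theorem for an autonomous differential equation whose only nonlinearity is one rectifier.

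A natural approach is to share the rectifier among many virtual neurons, as in delay-based computing [1, 20]. Those schemes use a delay line and an external clock. An autonomous finite-dimensional system has neither, and a fixed approximation of them gives only finite precision. Our main idea is to let the network generate its own clock, with pulses that become narrower forever, so that the relative crosstalk between virtual neurons tends to zero.

Our contributions are the following. We prove that the canonical network of [11], without inputs or biases, is universal. We deduce that the sign of its output is undecidable for one fixed network. Finally, we prove that Lyapunov stability, boundedness and finiteness of an infinite-horizon loss are undecidable for linear systems in feedback with one rectifier. The results are stated in Sections 2 and 3. Section 4 outlines the construction and Section 5 concludes. The proofs are in Appendices A–D.

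## 2. Main Results

Let $\sigma(x)=\max\{0,x\}$ act elementwise. The autonomous canonical network of [11, Section 3] is

$$\frac{d}{dt}x(t)=\sigma(\tilde Ax(t)),\qquad y(t)=\tilde Cx(t),\qquad 
\tilde A=\begin{bmatrix}0&1&&\\&\ddots&\ddots&\\&&0&1\\ \tilde a_1&\tilde a_2&\cdots&\tilde a_n\end{bmatrix}.\tag{1}$$

We write $\tilde a$ for the last row. Every coordinate of $x$ is nondecreasing. Hence, if $x(0)>0$, only the last rectifier can switch.

A *ReLU map* is a map built from rational affine functions by finitely many rational linear combinations and maxima. Every continuous piecewise affine map of a cube with rational data is a ReLU map [18].

### 2.1. Richness Analysis

**Theorem 1 (Universality)** *Let $G$ be a ReLU map sending $[0,1]^N$ into itself, and let $\Lambda>1$. There are a network (1) with rational weights and outputs $y_0,\dots,y_N$, and constants $C,\tau_0$, with the following property. For every $\xi_0\in[0,1]^N$ and $\tau\ge\tau_0$, there are an initial state $x(0)>0$ and times $t_k\uparrow\infty$ such that*

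$$\hat\xi_k=\frac{(y_1(t_k),\dots,y_N(t_k))}{y_0(t_k)}$$

*satisfies*

$$\|\hat\xi_0-\xi_0\|\le\frac C\tau,\qquad \|\hat\xi_{k+1}-G(\hat\xi_k)\|\le\frac{C}{\tau\Lambda^{k}}\quad\text{for all }k\ge0.$$

*If $\xi_0$ and $\tau$ are rational, then $x(0)$ is rational and computable from them.*

The network does not depend on the accuracy or on the horizon. Accuracy is set by the initial state and improves as the network runs. ReLU maps are uniformly dense among continuous maps of the cube. Canonical networks therefore also approximate the sampled trajectories of any flow on a cube over any finite horizon.

The errors in Theorem 1 are summable, which permits unbounded computation.

**Theorem 2 (Undecidability of the output)** *There is a fixed network (1), with rational weights and a scalar output, for which the following problem is undecidable: given a rational $x(0)>0$ with $y(0)<0$, determine whether $y(t)>0$ for some $t$. The same holds with "$y(t)=0$" in place of "$y(t)>0$".*

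For the modal structure both problems are decidable. By the proof of [11, Proposition 5], the output is then a rational Laurent polynomial in $e^{t/q}$ for some integer $q$. For general LTI systems, the zero problem is the continuous Skolem problem [4].

## 3. Stability of Linear Systems with One ReLU Activation

On the positive orthant, (1) is a special case of

$$\frac{d}{dt}x(t)=Ax(t)+b\,\sigma(cx(t)),\qquad b\in\mathbb R^{n\times1},\ c\in\mathbb R^{1\times n}.\tag{2}$$

These are exactly the continuous vector fields that are linear on each side of a hyperplane through the origin. The next result concerns all initial states at once.

**Theorem 3 (Undecidability of stability)** *Each of the following properties of (2) is undecidable for rational $(A,b,c)$, even if $A$ is skew-symmetric and $(A,b)$ is controllable:*

1. *The origin is Lyapunov stable.*
2. *Every trajectory is bounded.*
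3. *The infinite-horizon loss $\int_0^\infty\sigma(cx(t))^2dt$ is finite for every initial state.*

By controllability, the theorem also holds with $(A,b)$ in controller canonical form. Feasibility of rational linear matrix inequalities is decidable by Tarski's theorem, so we obtain the following consequence.

**Corollary 4 (No exact matrix inequality test)** *No algorithm converts rational $(A,b,c)$ into a finite system of rational linear matrix inequalities that is feasible exactly when (2) is Lyapunov stable.*

## 4. Outline of the Construction

The linear part acts as a bank of undamped oscillators with common period $2\pi$. The rectifier fires in short pulses near finitely many phases, called *slots*. Nonzero differences of slots are all distinct, so a single periodic impulse response can specify a weight between every two slots.

Three slots, the *pacemakers*, excite one another just enough to cancel their self-inhibition. They fire forever. Each pulse deepens the oscillation and narrows all later pulses. The other slots are driven by the pacemakers and inhibit one another. The total mass fired in each of them is a running maximum of a linear function of the masses, up to a bounded error. These are the relations of a Skorokhod problem, whose computational power was shown in [12]. We program them with registers that take turns holding and updating, in the spirit of [8]. Stored values grow geometrically, so bounded errors become negligible.

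For Theorem 3, we show that any trajectory with sufficiently large growth must organize itself into this pulse pattern and carry out the computation. As in [5], the reduction is from Hooper's immortality problem [14].

## 5. Conclusions and Future Work

With ReLU activations, the modal and canonical structures lie at opposite extremes: the first is linear and the second is universal. One rectifier also rules out every exact algorithmic test for Lyapunov stability.

Several questions remain. Our networks have large order, and $t_k$ grows exponentially in $k$. Theorem 3 concerns the class (2), with dimension part of the input. It does not settle *asymptotic* stability, because the construction relies on undamped modes. We also make no claim about which of these networks gradient descent can find.

## References

[1] L. Appeltant et al. Information processing using a single dynamical node as complex system. *Nature Communications*, 2:468, 2011.

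[2] E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138, 1995.

[3] B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

[4] P. Bell, J.-C. Delvenne, R. Jungers, and V. Blondel. The continuous Skolem–Pisot problem. *Theoretical Computer Science*, 411, 2010.

[5] V. Blondel, O. Bournez, P. Koiran, and J. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences*, 62, 2001.

[6] V. Blondel and J. Tsitsiklis. Complexity of stability and controllability of elementary hybrid systems. *Automatica*, 35, 1999.

[7] O. Bournez, J. Cohen, and A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.

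[8] M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138, 1995.

[9] M. K. Camlibel, W. P. M. H. Heemels, and J. M. Schumacher. Stability and controllability of planar bimodal linear complementarity systems. *IEEE Conference on Decision and Control*, 2003.

[10] V. Carmona, E. Freire, E. Ponce, and F. Torres. The continuous matching of two stable linear systems can be unstable. *Discrete and Continuous Dynamical Systems*, 16, 2006.

[11] A. Datar, C. Datar, Z. Monfared, and F. Dietrich. Role of parametrization in learning dynamics of recurrent neural networks.

[12] D. Gamarnik and D. Katz. The stability of the deterministic Skorokhod problem is undecidable. *Queueing Systems*, 79, 2015.

[13] M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research*, 19(29), 2018.

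[14] P. Hooper. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, 31, 1966.

[15] Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. arXiv:2009.07799, 2020.

[16] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] C. Moore. Generalized shifts: Unpredictability and undecidability in dynamical systems. *Nonlinearity*, 4, 1991.

[18] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43, 2002.

[19] H. Siegelmann and E. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.

[20] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, and S. Yanchuk. Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops. *Nature Communications*, 12:5164, 2021.

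## Appendix A. Relationship between the networks and an integral equation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathcal P_K$ be the real trigonometric polynomials of degree at most $K$. An element $g=\sum\hat g_je^{\mathrm ij\theta}$ is *rational* if all $\hat g_j\in\mathbb Q(\mathrm i)$. Take $f,g\in\mathcal P_K$, a finite measure $\mu_0\ge0$ on $\mathbb T$, and a continuous, exponentially decaying function $g_{\rm tr}$. We study

$$w=\sigma(v),\qquad v(t)=V_t(t)+\int_0^tg_{\rm tr}(t-r)w(r)\,dr,\qquad V_t(\theta)=f(\theta)+\int_{\mathbb T} g(\theta-r)\,d\mu_t(r).\tag{3}$$

Here $\mu_t$ is $\mu_0$ plus the image on $\mathbb T$ of the measure $w(r)dr$ on $[0,t]$. Its total mass is $M(t)$. The rectifier *fires* when $w>0$.

If $g_{\rm tr}=0$, then $x(t)=V_t(t+\cdot)\in\mathcal P_K$ solves (2) with $A=d/d\theta$, $b=g$, and $c$ equal to evaluation at $0$. In the sine–cosine basis, $A$ is an integer skew-symmetric matrix. The pair $(A,b)$ is controllable if all $\hat g_j\neq0$.

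**Lemma 5 (Canonical realization)** *Let $g\in\mathcal P_K$ be rational, with $\hat g_0<0$ and $\hat g_j\ne0$ for $|j|\le K$. There are a rational $\tilde A$, a function $g_{\rm tr}$, and rational linear maps $\iota:\mathcal P_K\to\mathbb R^n$ and $\Pi:\mathbb R^n\to\mathcal P_K$ with the following property. If $x(0)=\iota V_0\ge0$, the solutions of (1) and (3) satisfy $\Pi e^{-t}x(t)=V_t(t+\cdot)$. Moreover,*

$$(\iota V_0)_i=-\int_0^\infty\frac{r^{n-i}e^{-r}}{(n-i)!}\,V_0(-r)\,dr.\tag{4}$$

**Proof** For $x\ge0$ we have $\sigma(\tilde Ax)=\tilde Ax+e_n\sigma(-\tilde ax)$. Thus $\bar x=e^{-t}x$ solves

$$\dot{\bar x}=(\tilde A-I)\bar x+e_n\sigma(v),\qquad v=-\tilde a\bar x.$$

The characteristic polynomial $P$ of $\tilde A-I$ can be any monic polynomial of degree $n$. The transfer function from $\sigma(v)$ to $v$ is $1-(\lambda+1)^n/P(\lambda)$. Take $P=P_0P_1$, with $P_0=\prod_{|j|\le K}(\lambda-\mathrm ij)$ and $P_1$ real, monic and Hurwitz. The residues at the points $\mathrm ij$ equal $\hat g_j$ exactly when

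$$\Phi(P_1):=\left(\frac{P_1(\mathrm ij)}{(1+\mathrm ij)^{\deg P_1}}\right)_{j=0}^K=\left(-\frac{(1+\mathrm ij)^{2K+1}}{\hat g_jP_0'(\mathrm ij)}\right)_{j=0}^K.$$

The right side lies in the multiplicative group $(0,\infty)\times(\mathbb C\setminus\{0\})^K$.

On real monic polynomials of degree $2K+1$, the map $\Phi$ is an affine bijection onto $\mathbb R\times\mathbb C^K$, and it sends $(\lambda+1)^{2K+1}$ to the identity. The image of the Hurwitz polynomials therefore contains a neighborhood of the identity. This image is closed under products, and every group element has roots arbitrarily near the identity. Hence a suitable $P_1$ exists. For fixed degree the constraints are rational and affine, and the Hurwitz property is open. So $P_1$ can be taken rational.

The impulse response is now $g+g_{\rm tr}$, with $g_{\rm tr}$ exponentially decaying. Since all residues are nonzero, $x\mapsto-\tilde ae^{(\tilde A-I)\theta}x$ is a rational isomorphism from $\ker P_0(\tilde A-I)$ to $\mathcal P_K$. Let $\iota$ be its inverse. Let $\Pi$ be its composition with the projection along $\ker P_1(\tilde A-I)$. Variation of constants gives (3).

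Finally, the linear solution $e^{\tilde At}\iota V_0$ decays exponentially as $t\to-\infty$. It satisfies $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=-e^tV_0(t)$. Repeated integration gives (4). ■

## Appendix B. Slots and pulses

### B.1. Choice of slots and kernels

Choose $S=\{\theta_1,\dots,\theta_m\}\subset\mathbb T$, independent over $\mathbb Z$, with $e^{\mathrm i\theta_l}\in\mathbb Q(\mathrm i)$. For example, take $e^{\mathrm i\theta_l}=\pi_l/\bar\pi_l$ for Gaussian primes $\pi_l$ above distinct primes congruent to $1$ modulo $4$. Put $D=S-S$. Fix a rational $0<\delta<\operatorname{dist}(0,S)$ such that distinct points of $D-D$ are more than $10\delta$ apart. The *arc* of slot $l$ is the $\delta$-neighborhood of $\theta_l$. We need three facts.

- **(S1)** A nonzero difference $\theta_k-\theta_l$ determines $(k,l)$.
- **(S2)** If $\operatorname{dist}(\theta,S)\ge\rho$ with $\rho\le\delta$, then $\operatorname{dist}(\theta-\theta_i,D)\ge\rho$ for some $i\le3$.
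- **(S3)** A set whose differences all lie in $D$ is contained in a translate of $S$ or of $-S$.

Independence gives (S1). If the conclusion of (S2) fails, the three nearby points of the sets $\theta_i+D$ coincide, by the choice of $\delta$. Write this point as $\theta_1+\theta_k-\theta_l$. Unless it lies in $S$, independence shows that it belongs to $\theta_i+D$ only for $i\in\{1,k\}$. So it lies in $S$, a contradiction.

For (S3), translate the set to contain $0$. Its other elements have the form $\theta_k-\theta_l$, and any two share their first or their second index. Hence all share the first index or all share the second.

**Lemma 6 (Kernels)** *Let $D'$ be $D$ or $-S$. Given rationals $(w_d)_{d\in D'}$ and $\kappa>0$, for all large $K$ there is a rational $g\in\mathcal P_K$, with all $\hat g_j\neq0$, such that for $d\in D'$:*

- **(G1)** $g(d+u)=w_d-\kappa u^2+O(u^4)$;
- **(G2)** $g(d+u)\le w_d-\kappa u^2/2$ *for* $|u|\le2\delta$;
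- **(G3)** $g(\theta)\le\max_dw_d-\frac\kappa2\min\{\operatorname{dist}(\theta,D'),\delta\}^2$ *for all* $\theta$.

*Such a pair $(K,g)$, with $K$ above any given bound, can be computed.*

**Proof** It suffices to match the 3-jet of $w_d-\kappa u^2$ at each $d$ and to satisfy two strict inequalities: $g''<-\kappa$ within $2\delta$ of $D'$, and $g<\max w_d-\kappa\delta^2/2$ at distance at least $\delta$ from $D'$. A smooth function with these properties exists. Approximate it in $C^3$ by trigonometric polynomials, and correct the jets by Hermite interpolation.

The jet conditions define a rational affine subspace of $\mathcal P_K$. Its directions include the multiples of $\prod_d(1-\cos(\theta-d))^2$, so for large $K$ no $\hat g_j$ is constant on it. Rational points with all $\hat g_j\ne0$ are therefore dense in it. Strict inequalities on compact arcs can be verified effectively, so enumeration finds $g$. ■

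### B.2. Gate networks

A *gate* $\gamma$ consists of one or two slots $l$, with masses $U_l$. Its value is $Y_\gamma=\sum_{l\in\gamma}U_l$. Each of its slots has an input in *inhibitory form*,

$$I_l=a_ls-\sum_{\eta\ne\gamma}c_{l\eta}Y_\eta,\qquad c_{l\eta}\ge0,$$

with rational coefficients. Here $s$ is a clock variable. Put

$$I_\gamma=\max_{l\in\gamma}I_l,\qquad a_\gamma=\max\{0,\max_{l\in\gamma}a_l\},\qquad \bar a=\max\{1,\max_la_l\}.$$

Continuous nondecreasing functions $s,U_l\ge0$ form an *$E$-run* if $I_l-Y_\gamma\le E$ at all times, and $U_l$ increases only when $I_l-Y_\gamma\ge-E$. In an $E$-run, for $t'\le t$,

$$\Big|Y_\gamma(t)-\max\Big\{Y_\gamma(t'),\sup_{[t',t]}I_\gamma\Big\}\Big|\le E.\tag{5}$$

The lower bound on $Y_\gamma(t)$ follows from monotonicity. The upper bound follows by considering the last time at which $Y_\gamma$ increases.

To realize a gate network, reserve slots $1,2,3$ as pacemakers. Put $\varepsilon=10^{-7}/(m\bar a)$ and $s=\varepsilon(U_1+U_2+U_3)$. Define a matrix $W$ through $Z=WU$, where

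$$Z_i=-U_i+\tfrac12\sum_{j\le3,\ j\ne i}U_j\quad(i\le3),\qquad Z_l=I_l-Y_\gamma\quad(l\in\gamma).\tag{6}$$

We also allow additional *muted* slots, on whose arcs $w$ is set to zero in (3). Their rows and columns are arbitrary, provided that all diagonal entries of $W$ are $-1$ and all entries are at most $1/2$.

Fix a rational trigonometric polynomial $f$ with $f(\theta_i)=1$ for $i\le3$ and $f(\theta_l)=0$ otherwise. Take $g$ from Lemma 6 with $w_{\theta_k-\theta_l}=W_{kl}$ and $K\ge\deg f$. These values are well defined by (S1) and the constant diagonal. The number $\kappa$ is chosen to exceed finitely many computable bounds that appear below. They depend only on $m$, $\delta$ and $\|f\|_\infty$. In particular, $\hat g_0<0$ by (G3).

Let $U_l(t)$ be the $\mu_t$-mass of arc $l$. For a point $r$ of an arc, let $u(r)$ be its offset from the center. In the next lemma, $o(1)$ refers to $M(0)\to\infty$. All estimates are uniform in time and in the initial masses.

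**Lemma 7 (Self-sustained pulses)** *Let $\mu_0$ be supported on $S$, with $U_1(0)=U_2(0)=U_3(0)$ and no mass on muted slots. Suppose that $Z_l(0)\le0$ and $U_l(0)\le\bar as(0)$ for all gate slots. If $M(0)$ is large enough, the solution of (3) has the following properties.*

*(a) $M(t)\to\infty$ and $\int_0^\infty w^2dt=\infty$. Each period of length $2\pi$ adds mass $o(1)$.*

*(b) The masses form a 2-run, and $U_i\ge M/4$ for $i\le3$.*

*(c) The measure $\mu_t$ is supported within $o(1)$ of $S$, and $\int(u-\phi(t))^2d\mu_t\le1$ for a continuous function $\phi=o(1)$.*

*(d) $V_t\le-M$ outside the arcs, and $V_t\le\|f\|_\infty+Z_l$ on arc $l$.*

**Proof** Define

$$h=M^{-1/2},\quad \phi=\frac1M\int u\,d\mu_t,\quad Q=\int(u-\phi)^2d\mu_t,\quad z_l=V_t(\theta_l+\phi),\quad p=\frac{z_1+z_2+z_3}3.$$

Then $d\phi=(u(t)-\phi)\,dM/M$ and $dQ=(u(t)-\phi)^2dM$. Consider the conditions

$$w\le2,\qquad w(t)=0\ \text{ if }\ \operatorname{dist}(t-\phi,S)\ge h,\tag{7}$$

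$$p\ge M^{-1/3},\qquad |z_i-p|\le p/10\ \ (i\le3),\qquad z_l\le p\ \text{ for gate slots}.\tag{8}$$

Initially $z_i=1$ and $z_l\le0$, and $v(0)<0$ by the calculation in Step 2. We assume (7) and (8) on an interval $[0,t_*]$ and derive them there with a margin. By continuity they then hold for all time.

*Step 1: Expansions.* By (7), for $r\le t$,

$$|\phi(t)-\phi(r)|\le\int_{M(r)}^\infty M^{-3/2}dM=2h(r).$$

Mass deposited at time $r$ thus has offset within $3h(r)$ of every later value of $\phi$. This includes the initial atoms, with $r=0$. Firing during $[t,t+2\pi]$ stays within $3h(t)$ of $S+\phi(t)$, so a period adds mass $O(h)$. Hence $h$ changes by a factor $1+o(1)$ per period, and the $g_{\rm tr}$ term in (3) is $O(h)$.

For $|u-\phi|\le4h$, (G1) gives

$$V_t(\theta_l+u)=f(\theta_l+u)+Z_l-\kappa Q-\kappa M(u-\phi)^2+\text{remainder}.$$

The remainder and its $u$-derivative are $O\big(M(0)h(0)^3+\int h^3dM\big)=o(1)$. Therefore

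$$V_t(\theta_l+u)=z_l-\kappa M(u-\phi)^2+O(h),\qquad z_l=f(\theta_l)+Z_l-\kappa Q+o(1).\tag{9}$$

Also $V_t'(\theta_l+\phi)=O(1)$ and $d\phi=O(h^3)dM$. While slot $k$ fires, differentiation of $z_l$ gives

$$dz_l=\big[W_{lk}-\kappa(u(t)-\phi)^2+O(h^3)\big]dM.\tag{10}$$

*Step 2: Improvement of (7).* Since $Z_1+Z_2+Z_3=0$, we have $p=1-\kappa Q+o(1)$. Hence both $p$ and $\kappa Q$ are at most $1+o(1)$. By (8) and (9), gate slots satisfy $Z_l\le1+o(1)$, and they fire only if $Z_l\ge-o(1)$. The masses therefore form a 2-run, and $U_l\le\bar as+1$ for gate slots. By the choice of $\varepsilon$, the gates hold less than $M/10$.

For pacemakers, $|Z_i|\le1$ and $Z_i-Z_j=-\frac32(U_i-U_j)$. Thus $U_i\ge M/4$.

Outside the arcs, (S2) and (G3) now give

$$V_t\le\|f\|_\infty+\frac M2-\frac{\kappa\delta^2}{8}\cdot\frac M4\le-M.$$

On arc $l$, (G2) gives

$$V_t(\theta_l+u)\le\|f\|_\infty+Z_l-\tfrac\kappa2M(u-\phi)^2.$$

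For an unmuted slot this is at most $-1$ when $|u-\phi|\ge h/2$, provided $\kappa\ge8(\|f\|_\infty+3)$. For $|u-\phi|\le h$, (9) gives $v\le1.1+o(1)$. This improves (7).

*Step 3: Improvement of (8).* Let $\Delta$ denote the change over a period $[2\pi j,2\pi(j+1)]$. During the period, $z_l$ and $M$ change by $O(h)$, and $\phi$ changes by $O(h^4)$. We may therefore freeze them in the first formula of (9). Note that $h=o(p)$ by (8).

Put $\zeta_l=z_l/p$ and $\omega=\frac43p^{3/2}(\kappa M)^{-1/2}$. Integrating the positive parts of the parabolas gives, for unmuted slots,

$$\Delta U_l=\omega\big(\sigma(\zeta_l)^{3/2}+o(1)\big),\qquad \kappa\Delta Q=\frac{\omega p}{5M}\Big(\sum_l\sigma(\zeta_l)^{5/2}+o(1)\Big).$$

In particular, $\Delta M\ge2\omega$. By (10), $\Delta p=-\kappa\Delta Q+o(p/M)\Delta M$. Since $\zeta_l\le1.1$,

$$|\Delta p|/p\le(0.22+o(1))\,\Delta M/M.$$

Thus $pM^{1/4}$ increases from period to period. It follows that $p\ge\frac12(M(0)/M)^{1/4}\ge2M^{-1/3}$ throughout.

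For $0\le\zeta_l\le1.1$, (10) also gives

$$\Delta\zeta_l=\frac\omega p\Big(\sum_kW_{lk}\sigma(\zeta_k)^{3/2}+o(1)\Big),$$

where the sum is over unmuted slots. For a gate slot with $\zeta_l\ge1/2$, the sum is at most $4\varepsilon\bar a-2^{-3/2}<0$, because all interactions between gates are inhibitory. For pacemakers,

$$\Delta(\zeta_i-\zeta_j)=\frac\omega p\Big(-\frac32\big(\zeta_i^{3/2}-\zeta_j^{3/2}\big)+o(1)\Big),$$

which is negative if $\zeta_i-\zeta_j\ge1/20$. Within a period, each $z_l$ changes by $o(p)$. Hence $\zeta_l\le1/2+o(1)$ for gate slots and $|\zeta_i-1|\le1/20+o(1)$ for pacemakers. This improves (8).

The estimates hold for all time, which proves (b)–(d). Finally, $\Delta M\ge2\omega\ge1/(CM)$ forces $M\to\infty$. Each period contributes at least $p\,\Delta M/C\ge M^{-1/3}\Delta M/C$ to $\int w^2dt$, so this integral diverges. ■

### B.3. Readouts

For a rational vector $\alpha$, let $g_\alpha$ be given by Lemma 6 with $D'=-S$, values $w_{-\theta_l}=\alpha_l$, and a large curvature constant of its own. We choose the finitely many $g_\alpha$ that we need before choosing $K$. Since all $\hat g_j\ne0$, a rational linear functional of $V_t(t+\cdot)$ equals

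$$y_\alpha(t)=\int g_\alpha(t-r)\,d\mu_t(r)+O(1).$$

In the setting of Lemma 7,

$$y_\alpha(t)=\alpha\cdot U+O(1)\ \text{ if }t\equiv\phi(t),\qquad y_\alpha(t)\le\max\{\alpha\cdot U,-M\}+O(1)\ \text{ for all }t.\tag{11}$$

The first claim follows from (G1) and Lemma 7(c). The second follows from (G2) if $\operatorname{dist}(t,0)\le\delta$ on $\mathbb T$. Otherwise, (S1) shows that $\operatorname{dist}(t-\theta_i,-S)\ge\delta$ for some $i\le2$, and (G3) applies. Times with $t\equiv\phi(t)$ modulo $2\pi$ occur in every interval of length $3\pi$.

## Appendix C. Computing with gates

Fix ReLU maps $G:[0,1]^N\to[0,1]^N$ and $\beta:[0,1]^N\to\mathbb R$, and an integer $\Lambda\ge30$. We use three *registers* $X^j=(T^j,R^j)\in\mathbb R^{1+N}$, indexed modulo $3$. Each register coordinate is a one-slot gate with input $s-H$, where $H$ is its own one-slot *latch*. Thus $a_\gamma=1$ for register gates.

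A gate is *static* if its inputs involve only registers and earlier static gates, and satisfy $a_l\ge\sum_\eta c_{l\eta}a_\eta$. Its *nominal value* is the function of $(s,X)$ obtained by recursively setting $Y_\gamma=I_\gamma$. A function is *available* if it is a rational linear combination of $s$, register coordinates and nominal values.

Every available function can be put in inhibitory form. To remove a positive coefficient of $Y_\eta$, add a static gate $\bar Y_\eta$ with input $a_\eta s-Y_\eta$, and substitute $Y_\eta=a_\eta s-\bar Y_\eta$. If $A_1,A_2$ are available and $a$ is large, the gate with inputs $A_1+as$ and $A_2+as$ is then static. So $\max\{A_1,A_2\}$ can be made available. The same follows for any finite list of functions built from rational linear functions by linear combinations and maxima.

The *content* $\xi(X)$ of $X=(T,R)$ is $R/T-\mathbb 1$, clipped to $[0,1]^N$. Define

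$$F(X)=\Lambda T\,\big(1,\ \mathbb 1+G(\xi(X))\big),\qquad \ell_j=\Lambda^2T^{j-2},$$

$$J^j=\sigma\big(\min\{F(X^{j-1}),\ s-\ell_j,\ 6\Lambda T^{j-1}-s\}\big),$$

with the minimum taken coordinatewise. Define the *monitor* $B=\min_jB_j$ by

$$B_j=\max\Big\{|\Lambda T^{j-1}-\ell_j|-\frac{\ell_j}{100},\ \ 0.4\ell_j-s,\ \ s-0.6\Lambda\ell_j,\ \ T^{j-1}\beta(\xi(X^{j-1}))\Big\}.$$

Replacing each constant in $G$, $\beta$ and the clipping by a multiple of $T$ shows that all these functions can be made available. We make them so, together with the coordinatewise maximum $\max_jX^j$. The latches of register $j$ receive the inputs $s-J^j$, in inhibitory form.

A state is *consistent* if register coordinates lie in $[0,s]$, latches equal $s$, and static gates have their nominal values. By induction these nominal values lie in $[0,a_\gamma s]$. A consistent state therefore meets the conditions on gate slots in Lemma 7. The zero state is consistent.

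**Lemma 8** *In an $E$-run with a consistent start, static gates stay within $O(E)$ of their nominal values. Latches and register coordinates are at most $s+O(E)$.*

**Proof** An input of gate $\eta$ increases by at most $a_\eta$ times the increase of $s$. By (5),

$$Y_\eta(t)-Y_\eta(t')\le a_\eta\big(s(t)-s(t')\big)+2E.$$

The inputs of a static gate are therefore nondecreasing up to $O(E)$. Then (5) gives $Y_\gamma=I_\gamma+O(E)$, and induction over the static gates proves the first claim. The second follows from (5), since $J^j\ge0$ and $H\ge0$. ■

**Lemma 9 (One step)** *Consider an $E$-run with a consistent start. Suppose that at time $t'$ the number $\ell=\ell_j$ exceeds a sufficiently large constant times $E$, and*

$$|\Lambda T^{j-1}-\ell|\le\ell/20,\qquad 0.3\ell\le s\le0.7\Lambda\ell.$$

*Then the following hold for as long as $s\le0.7\Lambda\ell$.*

*(a) $J^{j\pm1}=0$, and $X^{j\pm1}$ change by $O(E)$.*

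*(b) If $s(t')\le0.7\ell$, then $X^j=F(X^{j-1}(t'))+O(E)$ once $s\ge7\ell$. Moreover, $B_{j\pm1}\ge\ell$ when $s=10\ell$.*

**Proof** A latch satisfies $H\ge s-J-O(E)$, so the input of its register is at most $J+O(E)$. Since $\ell_{j+1}=\Lambda^2T^{j-1}\ge0.95\Lambda\ell$, we have $J^{j+1}=0$. By (5), $X^{j+1}=X^{j-2}$ changes by $O(E)$. Consequently $6\Lambda T^{j-2}\le0.2\ell+O(E)<s$. So $J^{j-1}=0$, and (a) follows.

Up to $O(E)$, each coordinate of $J^j$ is now a fixed function of $s$ with slope at most $1$. It vanishes for $s\le\ell$ and for $s\ge6.3\ell$. The coordinates of $F(X^{j-1}(t'))$ lie in $[0.95\ell,2.1\ell]$, while $\min\{s-\ell,\,6\Lambda T^{j-1}(t')-s\}$ rises to at least $2.35\ell$. Hence the maximum of $J^j$ is $F(X^{j-1}(t'))+O(E)$.

In case (b), $s-J^j$ starts at $s(t')$ and is nondecreasing up to $O(E)$. Lemma 8 and (5) give $H=s-J^j+O(E)$. The register input is thus $J^j+O(E)$. The old register values are at most $0.7\ell+O(E)$, so (5) gives the claimed new value. At $s=10\ell$, both numbers $0.4\ell_{j\pm1}-s$ exceed $\ell$. ■

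**Regular runs.** Given $\xi_0$ and a large $\tau$, take the consistent state with

$$s=\Lambda\tau/2,\qquad X^0=\tau(1,\mathbb 1+\xi_0),\qquad X^{-1}=\Lambda^{-1}\tau\mathbb 1,\qquad X^{-2}=\Lambda^{-2}\tau\mathbb 1.$$

Give each pacemaker mass $s/(3\varepsilon)$, and put the value of each gate on its first slot. Lemma 7 yields a 2-run with $s\to\infty$.

Let $X_k=(T_k,R_k)$ be the value of register $k$ when $s=\Lambda^{k+1}\tau/2$, and let $\xi_k=\xi(X_k)$. Inductive use of Lemma 9, with $j=k+1$, gives $X_{k+1}=F(X_k)+O(1)$. Hence

$$T_k=\Lambda^k(\tau+O(1)),\qquad \|\xi_{k+1}-G(\xi_k)\|\le C\Lambda^{-k}/\tau.\tag{12}$$

We record three further properties. In the first two, $\rho>0$ is fixed and $\tau$ is large.

- **(R1)** If $\beta(\xi_k)\le-\rho$, then $B\le-s/C$ for $\Lambda^{k+1}\tau/2\le s\le\Lambda^{k+2}\tau/2$. Indeed, all four entries of $B_{k+1}$ satisfy this bound.
- **(R2)** If $\beta(\xi_k)\ge\rho$, then $B\ge s/C$ at some time, by the last claim of Lemma 9.
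- **(R3)** Each $\xi_k$ depends continuously on $\xi_0$. For $s$ near the sampling value, register $k$ has input at most $O(1)$ and large coordinates, so it does not change at all. Continuous dependence on compact time intervals now applies.

## Appendix D. Proofs of theorems

**Proof (Theorem 1)** Increase $\Lambda$ to an integer that is at least $30$. Realize the network of Appendix C, without muted slots, by Lemmas 6 and 5. Start a regular run from $x(0)=\iota V_0$. By Lemma 7(d), $V_0\le\|f\|_\infty$ on the arcs and $V_0\le-M(0)$ elsewhere. So (4) gives $x(0)>0$ for large $\tau$. This state is obtained from $(\tau,\tau\xi_0)$ by rational affine operations and maxima.

Use (11) to read out $\max_jT^j$ as $e^{-t}y_0$, and $\max_jR_i^j-\max_jT^j$ as $e^{-t}y_i$. Let $t_k$ be the first time with $s\ge\Lambda^{k+1}\tau/2$ and $t\equiv\phi(t)$. By Lemma 7(a), the masses change by $o(1)$ between the sampling time and $t_k$. Register $k$ is then the largest in every coordinate. Hence $\hat\xi_k=\xi_k+O(1/T_k)$. The theorem follows from (12), since $G$ is Lipschitz. ■

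**Proof (Theorem 2)** There is a fixed two-counter machine for which halting from counter values $(n_0,0)$ is undecidable [16]. Let it idle after halting, and number its instructions $1,\dots,q$. A configuration $\pi\in\mathbb N^3$ lists the instruction and the two counters.

The increment of $\pi$ in one step depends only on the instruction and on which counters vanish. Hence there are ReLU maps $\Gamma$ and $\chi$ that equal this increment and the halting indicator, respectively, within sup-distance $1/4$ of each configuration. Define $G$ on $[0,1]^5$ by clipping

$$(u,\eta,\zeta)\mapsto\Big(\frac u2,\ \ \frac{\eta+u\Gamma(\eta/u)}2,\ \ 2\zeta+2u\chi(\eta/u)-u\Big)$$

to the cube. This is a ReLU map, obtained by replacing the constants in $\Gamma$ and $\chi$ with multiples of $u$. Take $\beta=\zeta-1/2$ and $\Lambda=30$. Let $(\pi_k)$ be the computation on input $n_0$. Start from

$$u_0=\frac1{2(n_0+q)},\qquad \eta_0=u_0\pi_0,\qquad \zeta_0=0.$$

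Put $(\bar u_k,\bar\eta_k)=2^k(u_k,\eta_k)/u_0$. By (12), the error at step $k$ in these variables is at most $\epsilon2^{-k}$, where $\epsilon=O((n_0+1)/\tau)$. Thus $\bar u_k$ converges to some $\bar u=1+O(\epsilon)$, and $|\bar u_k-\bar u|=O(\epsilon2^{-k})$.

Suppose that the earlier values of $\eta/u$ were within $1/4$ of the correct configurations. Summing the errors gives

$$\|\bar\eta_k-\bar u\pi_k\|=O(\epsilon(n_0+1)).$$

Clipping does not increase this error, because $2^{-k}u_0\bar u\pi_k$ lies in the cube. Since $\|\pi_k\|_\infty\le n_0+q+k$, we also get $\|\eta_k/u_k-\pi_k\|=O(\epsilon(n_0+1))$. Choose $\tau=C_1(n_0+1)^2$, with a large fixed integer $C_1$. The induction then closes for all $k$ and all inputs.

If the machine never halts, then inductively $\zeta_k\le u_k/4$, since the last component of $G(\xi_k)$ is zero. If it halts, then from some step on

$$\zeta_{k+1}\ge\min\{1,2\zeta_k+u_k\}-u_k/4,$$

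so $\zeta_k$ eventually exceeds $3/4$.

Let $e^{-t}y$ be the readout (11) of $B$. In the first case, (R1) gives $y(t)<0$ for all $t$. In the second, (R1) gives $y(0)<0$, while (R2) and Lemma 7(a) give $y(t)>0$ at some time with $t\equiv\phi(t)$. The network is independent of $n_0$, and $x(0)$ is computable from $n_0$. ■

**Proof (Theorem 3)** A Turing machine is *immortal* if it runs forever from some configuration, with an arbitrary infinite tape. Immortality is undecidable [14].

*Step 1: The system.* We use the standard planar encoding of a machine [17]. Number its states, and also its symbols, within $1,\dots,q$. Put $P_i(x)=(x+2i-1)/(2q+1)$. A half-tape $i_1i_2\dots$ is encoded by $\lim_k P_{i_1}\cdots P_{i_k}(0)$. A configuration with state $i$ and half-tape codes $x_L,x_R$ is encoded by $(P_i(x_L),x_R)$, where the right half-tape begins at the scanned cell.

Let $\Omega$ be the union of the disjoint rectangles $P_iP_{i'}[0,1]\times P_{i''}[0,1]$ for which the machine has a move in state $i$ on symbol $i''$. We may assume $\Omega\neq\emptyset$. On each rectangle the move is an invertible affine map into the square. Extend these maps, by triangulation, to a ReLU map $G$ of the square.

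The codes of nonhalting configurations lie at a fixed positive distance inside $\Omega$. Conversely, an infinite orbit in $\Omega$ yields an infinite run: expand its initial coordinates into digits as far as possible, and complete the tape arbitrarily. Thus the machine is immortal exactly when some orbit stays in $\Omega$.

Let $\beta$ be the minimum, over the rectangles, of the maximum of the four signed distances to their sides. Then $\Omega=\{\beta\le0\}$. Let $L$ bound the norms of the inverses of the linear parts of the moves, and take an integer $\Lambda\ge\max\{30,2L\}$.

To the network of Appendix C we add two slots $\star$ and $\diamond$, with

$$Z_\star=B-U_\star,\qquad W_{i\star}=-1,\qquad W_{\diamond i}=-1,\qquad W_{i\diamond}=\varepsilon\qquad(i\le3).$$

Here $B$ is in inhibitory form, and its clock coefficient is included in $\bar a$. All other new off-diagonal entries are zero. Slot $\star$ stops the pacemakers when the monitor is violated. Slot $\diamond$ will exclude the reflected pattern $-S$.

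Take (3) with $g_{\rm tr}=0$. This is a system (2) of the required form, computable from the machine. By homogeneity, property 1 implies property 2. Property 2 implies property 3, because the mean of $V_t$ is $\hat f_0+\hat g_0M$, so that both $w$ and $M$ are bounded. It remains to show that immortality violates property 3, and that failure of property 1 implies immortality.

*Step 2: An immortal machine gives infinite loss.* Let $(\xi_k^*)$ encode an infinite run. Choose $\rho>0$ such that, on the closed $\rho$-ball about each $\xi_k^*$, we have $\beta\le-\rho$ and $G$ is affine with linear part $L_k$.

Temporarily mute $\star$ and $\diamond$, and consider regular runs. By (R3) and (12), the errors $e_k(\xi_0)=\xi_{k+1}-G(\xi_k)$ are continuous and bounded by $C\Lambda^{-k}/\tau$. For large $\tau$, the map

$$\xi_0\mapsto\xi_0^*-\sum_{k\ge0}(L_k\cdots L_0)^{-1}e_k(\xi_0)$$

sends the $\rho$-ball about $\xi_0^*$ continuously into itself. By Brouwer's theorem it has a fixed point. At this point, induction gives

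$$\xi_k-\xi_k^*=-\sum_{i\ge k}(L_i\cdots L_k)^{-1}e_i,\qquad \|\xi_k-\xi_k^*\|\le2LC/\tau\le\rho.$$

By (R1), $Z_\star\le-s/C+O(1)$ at all times. Also $Z_\diamond\le-3M/4$. Lemma 7(d) shows that $v<0$ on both muted arcs, so the trajectory solves the unmuted system. Its loss is infinite by Lemma 7(a).

*Step 3: Large growth forces three clusters.* Suppose now that the origin is not Lyapunov stable. Describe an arbitrary trajectory by (3) with $\mu_0=0$ and $f$ replaced by $V_0$. We have $\|V_t\|_\infty\le\|V_0\|_\infty+\|g\|_\infty M$. By homogeneity, there are trajectories with $\|V_0\|_\infty\le1$ and times $\bar t$ for which $\bar M=M(\bar t)$ is arbitrarily large.

We claim that whenever $M(t)\ge2\cdot10^7m$, there are a shift $\varphi$ and a sign such that $\nu=\mu_t/M(t)$ gives mass at least $0.33$ to the $\delta/20$-neighborhood of each $\varphi\pm\theta_i$, $i\le3$.

Let $\psi=\min\{\operatorname{dist}(\cdot,D),\delta\}^2$. Let $\bar g$ equal $-1$ within $2\delta$ of $0$, equal $1/2$ within $2\delta$ of $\theta_i-\theta_j$ for distinct $i,j\le3$, and vanish elsewhere. By (G2) and (G3),

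$$g\le\bar g+\varepsilon\bar a-\kappa\psi/4,$$

and the right side is even. Substituting (3) in $\int_0^tvw\,dr\ge0$ gives

$$\iint\Big(\frac\kappa4\psi-\bar g\Big)(r-r')\,d\nu(r)\,d\nu(r')\le\varepsilon\bar a+\frac2M\le\frac{2\cdot10^{-7}}m.\tag{13}$$

In particular, $\iint\psi\,d\nu\,d\nu\le8/\kappa$.

Partition $\mathbb T$ into $n_1$ intervals of length at most $\eta=\delta/100$. Call an interval *heavy* if its $\nu$-mass is at least $\nu_*=10^{-7}/(mn_1)$. If $\kappa>8/(\nu_*\eta)^2$, the difference of the midpoints of any two heavy intervals is within $2\eta$ of $D$.

Fix one heavy midpoint, and move each of the others by at most $2\eta$ so that its difference from the fixed one lies in $D$. The differences of the moved points lie in $D-D$ and are within $6\eta$ of $D$. Hence they lie in $D$. By (S3), all but $10^{-7}/m$ of the mass lies within $\delta/20$ of a set $\varphi\pm S$.

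Let $\nu_l$ be the mass near its $l$-th point. Then (13) gives

$$\sum_{l>3}\nu_l^2+\frac12\sum_{i<j\le3}(\nu_i-\nu_j)^2\le\frac{10^{-6}}m.$$

Thus $\sum_{l>3}\nu_l\le10^{-3}$ and $|\nu_i-\nu_j|\le10^{-3}$, which proves the claim.

*Step 4: The clusters are sharp.* Apply the claim at $\bar t$, and put $\theta_l'=\varphi\pm\theta_l$ and $S'=\{\theta_l'\}$. The matrix $W'_{kl}=g(\theta_k'-\theta_l')$ is $W$ or $W^T$, according to the sign. From now on, arcs, offsets $u$ and masses $U_l$ refer to $S'$. Let $U_0$ be the $\mu_{\bar t}$-mass outside all arcs.

Consider $t\le\bar t$ with $M(t)\ge\bar M/4$. At most $0.04M(t)$ of its mass lies outside the three clusters of time $\bar t$. Each of its own three clusters therefore meets a different one of those, and lies within $3\delta/20$ of the corresponding $\theta_i'$. By (S2) and (G3), $V_t<0$ at distance at least $\delta/2$ from $S'$. So at such times, firing occurs only within $\delta/2$ of $S'$.

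For $i\le3$, let $t_i\le\bar t$ be the last time at which $U_i$ increases. Then $M(t_i)\ge0.33\bar M$, $v(t_i)\ge0$, and $t_i\equiv\theta_i'+u_i$ with $|u_i|\le\delta/2$. Put $t_-=\min_it_i$. All the mass $U_0$ was deposited before $t_-$.

Call a slot $l>3$ a *source* if $W'_{il}>0$ for some $i\le3$. If $W'=W$, the only source is $\diamond$. If $W'=W^T$, the sources are among the gate slots and $\star$. In both cases, the row of $W'$ belonging to a source is nonpositive. At its last firing time, (G2) therefore gives $U_l(\bar t)\le1+U_0$.

Let $\dagger$ denote $\star$ if $W'=W$, and $\diamond$ otherwise. Then $W'_{i\dagger}=-1$ for $i\le3$. The weights from the sources to one pacemaker sum to at most $1$. So (G2) gives

$$0\le v(t_i)\le 2+U_0-U_i(\bar t)+\frac12\sum_{j\le3,\,j\ne i}U_j(\bar t)-U_\dagger(t_-)-\frac\kappa2\int_{\rm arcs}(u-u_i)^2d\mu_{t_-}+\int_{\rm rest}g(t_i-r)\,d\mu_{\bar t}(r).$$

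Sum over $i\le3$. The pacemaker masses cancel. For $r$ outside the arcs, (S2) and (G3) give $\sum_ig(t_i-r)\le3/2-\kappa\delta^2/8$. Consequently,

$$\Big(\frac{\kappa\delta^2}8-\frac92\Big)U_0+3U_\dagger(t_-)+\frac\kappa2\int_{\rm arcs}(u-u_1)^2d\mu_{t_-}\le6.\tag{14}$$

All three quantities are thus bounded independently of $\bar M$. Put $Z'=W'U$. For every $t\le t_-$, (G1) and (G2) now give

$$V_t(\theta_l'+u_1)=Z_l'+O(1),\qquad V_t\le Z_l'+O(1)\ \text{ on arc }l.\tag{15}$$

*Step 5: The masses form a run.* By (14), the mass of $\mu_{t_-}$ farther than $\bar M^{-1/3}$ from $S'+u_1$ is $O(\bar M^{2/3})$. Since $w=O(\bar M)$, any time interval in $[0,t_-]$ of length at most $2\pi$ adds mass $O(\bar M^{2/3})$.

Choose $t_+$ with $M(t_+)=\bar M/8$. For $t\le t_+$, the next period lies in $[0,t_-]$, and $V$ changes by $O(\bar M^{2/3})$ during it. The function $V_t$ is $O(\bar M)$-Lipschitz. If its maximum $V^*$ exceeds a large multiple of $\bar M^{2/3}$, that period adds mass at least $(V^*)^2/(C\bar M)$. Hence $V^*\le C\bar M^{5/6}$.

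By (15), there is $E=O(\bar M^{5/6})$, with $E\ge1$, such that on $[0,t_+]$ we have $Z_l'\le E$, and $U_l$ increases only when $Z_l'\ge-E$. Also

$$(U_1+U_2+U_3)(t_+)\ge\bar M/8-0.01\bar M\ge\bar M/10.$$

If $W'=W^T$, then (14) gives $Z_\diamond'(t_+)\ge\varepsilon\bar M/10-2>E$, a contradiction. So $W'=W$. The masses form an $E$-run from the zero state, and $s$ reaches $\varepsilon\bar M/10$. Since $Z_\star\le E$ and $U_\star\le2$, Lemma 8 gives $B\le O(E)$ throughout.

*Step 6: The run simulates the machine.* Consider a time with $s=\bar M^{11/12}$, so that $E/s\to0$ as $\bar M\to\infty$. Some $B_j$ is at most $O(E)$ at this time. Lemma 9(a) then applies with $\ell=\ell_j$.

At the later time when $s=0.65\Lambda\ell$, the third entry of $B_j$ exceeds $\ell$. Nor can $B_{j-1}$ be at most $O(E)$: its first entry would force $\ell_{j-1}\le1.02\ell/\Lambda$, and its third would then force $s\le0.62\ell$. Hence $B_{j+1}\le O(E)$. Moreover, $0.6\ell_{j+1}\le s\le0.7\ell_{j+1}$ at this time.

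Lemma 9(b) therefore applies with $j+1$. By induction it applies to each following step for as long as the run lasts. This yields successive register contents $\xi_0,\dots,\xi_{k_*}$, with $k_*\to\infty$ as $\bar M\to\infty$, such that

$$\|\xi_{k+1}-G(\xi_k)\|=O(\bar M^{-1/12}).$$

In each step, the last claim of Lemma 9 and the bound $B\le O(E)$ also give $\beta(\xi_k)\le O(\bar M^{-1/12})$. Let $\bar M\to\infty$ and pass to a diagonal subsequence. The limit is an infinite orbit of $G$ in $\Omega$, so the machine is immortal.

For the constructed system, each of properties 1–3 therefore holds exactly when the machine is not immortal. ■
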